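# A Short Proof of the Lock-in Bound for Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

Borkar showed that a stochastic approximation scheme found near a stable equilibrium at a late time converges to it, except on an event of exponentially small probability. We derive his theorem, including its explicit bound, from a single one-step inequality for the discounted tracking error. The proof is self-contained: beyond conditional expectation, its probabilistic tools are Markov's inequality and the first Borel–Cantelli lemma. It also removes the dimension factor from the bound.

## 1. Introduction

Consider the recursion in $\mathbb R^d$

$$X(n+1)=X(n)+a(n)[h(X(n))+M(n+1)],\quad n\ge 0. \tag{1.1}$$

Here $E[M(n+1)\mid\mathcal F_n]=0$ for $\mathcal F_n=\sigma(X(i),M(i),\,i\le n)$, and the deterministic stepsizes $a(n)>0$ obey

$$\sum_n a(n)=\infty,\qquad b(n):=\sum_{k\ge n}a(k)^2<\infty .$$

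At late times the iterates should follow the o.d.e.

$$\dot x(t)=h(x(t)). \tag{1.2}$$

If $X(n_0)$ lies in the domain of attraction of a stable equilibrium $x^*$, the conditional probability that $X(n)\to x^*$ is called the lock-in probability, after the economic models of Arthur [1]. Improving on an estimate in [4], Borkar [5, Theorem 3.1] proved two inequalities for it. The first bounds it below by the probability that the iterates track (1.2) to a fixed accuracy on every one of a sequence of time blocks. The second shows that tracking fails with probability $o(b(n_0))$, and in fact at most $2d\,e^{-C/b(n_0)}$.

In [5] these inequalities have separate proofs, linked by a Gronwall comparison of the tracking error with the accumulated noise. The first uses the martingale convergence theorem, a converse Lyapunov theorem and a descent argument on level sets. The second uses another Gronwall argument to bound the iterates, followed by a maximal concentration inequality in each coordinate.

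The account in [6, Chapter 4] has the same plan, as does Kamal's extension to noise with exponential tails [10]. Benaïm [2, Section 7] also combines Gronwall's lemma with a noise estimate, and obtains convergence from the theory of limit sets of asymptotic pseudotrajectories [3]; see also [7]. Thoppe and Borkar [13] use Alekseev's formula, for which they assume that $h$ is $C^2$ with a Hurwitz Jacobian at $x^*$.

The purpose of this note is to give a simpler proof. We never form the accumulated noise. Instead we multiply the tracking error by $e^{-Kt}$, where $K$ is the Lipschitz constant of $h$. Up to the discretization error, the drift cannot increase the norm of this product, so we can estimate it as if it were a martingale. The estimate holds on a time window of any length. Applied to single blocks it gives the second inequality, and applied to longer windows it gives the first.

The individual devices have precedents.

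- The closest one for our estimate is the work of Liu, Jafarpour and Chen [11] on finite-horizon safety verification. They apply a radial exponential function to the discounted distance between a noisy system and its noiseless version, and obtain a dimension-dependent bound. In that setting, [14] handles state-dependent noise by stopping at the first exit.
- Our test function, the hyperbolic cosine of the norm, is that of Pinelis [12]; see also [9].
- The blocks, the reduction to the first bad block and the summation over blocks come from [5]. The idea of tracking on windows of every length comes from [3].

Our contribution is to combine these so that one estimate proves the whole theorem. Section 2 establishes the estimate, Section 3 deduces the theorem, and Section 4 compares the argument with the earlier ones. An example indicates the size of the bound.

**Example: Nonlinear urn.** Suppose that each ball added to an urn is red with probability $f(x)$, where $x$ is the current proportion of red balls and $f$ is Lipschitz. The proportion obeys (1.1) with $h(x)=f(x)-x$ and $a(n)=1/(n+1)$. Since $b(n_0)\le 1/n_0$, Theorem 3.1 bounds the probability that lock-in fails by $2e^{-Cn_0}$ for large $n_0$.

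## 2. Tracking analysis

Norms are Euclidean. As in [5], we assume that for some constants $K,K_1>0$,

$$\|h(x)-h(y)\|\le K\|x-y\|,\qquad \|M(n+1)\|\le K_1(1+\|X(n)\|). \tag{2.1}$$

We do not assume that the iterates are bounded.

Write $\Phi_t$ for the flow of (1.2). Let $x^*$ be a Lyapunov stable equilibrium, $A$ a bounded open set containing it, and $T,\delta>0$. Again as in [5], suppose that every $x\in\bar A$ satisfies

$$\Phi_t(x)\in\bar A\ \ (t\ge0),\qquad \lim_{t\to\infty}\Phi_t(x)=x^*,\qquad \operatorname{dist}(\Phi_T(x),\partial A)>2\delta. \tag{2.2}$$

Set

$$L=\tfrac12K\max_{x\in\bar A}\|h(x)\|,\qquad \sigma=K_1\Big(1+\delta+\max_{x\in\bar A}\|x\|\Big).$$

Thus $\|M(k+1)\|\le\sigma$ whenever $X(k)$ is within $\delta$ of $\bar A$.

Fix $n_0$. All probabilities are conditional on $X(n_0)=x_0$, where $x_0\in\bar A$ is arbitrary. One may equally condition on any event in $\mathcal F_{n_0}$ of positive probability on which $X(n_0)\in\bar A$.

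For $k\ge n_0$ put $t(k)=\sum_{i=n_0}^{k-1}a(i)$, and let $\bar x(\cdot)$ be the piecewise linear interpolation of the values $\bar x(t(k))=X(k)$. For integers $q>p\ge n_0$, define the event

$$D(p,q,\epsilon)=\Big\{X(p)\in\bar A,\ \max_{t(p)\le t\le t(q)}\|\bar x(t)-\Phi_{t-t(p)}(X(p))\|>\epsilon\Big\}.$$

**Proposition 2.1.** *Let $S=t(q)-t(p)$, $\beta=b(p)-b(q)$ and $0<\epsilon\le\delta$. If $r>0$ and $r+2L\beta\le\epsilon e^{-KS}$, then*

$$P(D(p,q,\epsilon))\le 2\exp\Big(-\frac{r^2}{2\sigma^2\beta}\Big).$$

The proof uses one elementary inequality, of the kind found in [9, 12]. We verify it by Hoeffding's convexity argument [8].

**Lemma 2.2.** *Let $v$ be an $\mathcal F$-measurable random vector. Let $Z$ satisfy $E[Z\mid\mathcal F]=0$ and $\|Z\|\le c$ for a constant $c>0$. Then*

$$E\big[\cosh\|v+Z\|\bigm|\mathcal F\big]\le\cosh\|v\|\,\cosh c .$$

*Proof.* Put $\theta=\langle v,Z\rangle/(c\|v\|)$, with $\theta=0$ if $v=0$. Then $|\theta|\le1$, $E[\theta\mid\mathcal F]=0$, and

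$$\|v+Z\|^2\le\|v\|^2+2\theta c\|v\|+c^2=\tfrac{1+\theta}2(\|v\|+c)^2+\tfrac{1-\theta}2(\|v\|-c)^2 .$$

The function $\cosh\sqrt s=\sum_j s^j/(2j)!$ is increasing and convex on $[0,\infty)$. Hence

$$\cosh\|v+Z\|\le\tfrac{1+\theta}2\cosh(\|v\|+c)+\tfrac{1-\theta}2\cosh(\|v\|-c).$$

The right side has conditional mean $\cosh\|v\|\cosh c$. □

*Proof of Proposition 2.1.* Let $y(t)=\Phi_{t-t(p)}(X(p))$. For $p\le k\le q$ define

$$y_k=y(t(k)),\qquad w_k=e^{-K(t(k)-t(p))},\qquad u_k=w_k\,(X(k)-y_k).$$

If $X(p)\in\bar A$, let $\nu$ be the first $k$ with $\|u_k\|>r+L\beta$, or $q$ if there is none. If $X(p)\notin\bar A$, let $\nu=p$. Then $\nu$ is a stopping time, and $u_p=0$.

Suppose that $X(p)\in\bar A$. The path $y$ stays in $\bar A$, so $\dot y=h(y)$ is $2L$-Lipschitz and

$$\|y(s)-y(t)-(s-t)h(y(t))\|\le L(s-t)^2,\qquad s,t\ge t(p). \tag{2.3}$$

By the hypothesis on $r$,

$$\|u_k\|\le r+L\beta\quad\text{implies}\quad\|X(k)-y_k\|\le e^{KS}(r+L\beta)\le\epsilon-L\beta . \tag{2.4}$$

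In particular, $\|M(k+1)\|\le\sigma$ for $p\le k<\nu$.

For $t\in[t(k),t(k+1)]$, average (2.3) over $s=t(k)$ and $s=t(k+1)$ with the weights of linear interpolation. The linear terms cancel, so $y(t)$ is within $La(k)^2\le L\beta$ of the interpolation of $y_k$ and $y_{k+1}$. By (2.4), if no $\|u_k\|$ exceeds $r+L\beta$, then $\|\bar x-y\|\le\epsilon$ throughout the window. That is,

$$D(p,q,\epsilon)\subset\{\|u_\nu\|>r+L\beta\}. \tag{2.5}$$

Now consider one step, on the event $\{k<\nu\}\in\mathcal F_k$. By (1.1),

$$u_{k+1}=v_k+w_{k+1}a(k)M(k+1),\qquad v_k:=w_{k+1}\big[X(k)+a(k)h(X(k))-y_{k+1}\big].$$

The vector $v_k$ is $\mathcal F_k$-measurable. From (2.1), (2.3) and $w_{k+1}(1+Ka(k))\le w_k\le1$, we get

$$\|v_k\|\le w_{k+1}\big[(1+Ka(k))\|X(k)-y_k\|+La(k)^2\big]\le\|u_k\|+La(k)^2 .$$

Let $\lambda>0$ and $\gamma=\lambda L+\lambda^2\sigma^2/2$. Recall that $\cosh(x+c)\le e^c\cosh x$ and $\cosh c\le e^{c^2/2}$ for $c\ge0$. On $\{k<\nu\}$, Lemma 2.2 therefore gives

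$$E\big[\cosh(\lambda\|u_{k+1}\|)\bigm|\mathcal F_k\big]\le\cosh(\lambda\|v_k\|)\cosh(\lambda\sigma a(k))\le e^{\gamma a(k)^2}\cosh(\lambda\|u_k\|). \tag{2.6}$$

On $\{k\ge\nu\}$ the stopped sequence $u_{k\wedge\nu}$ does not move. So $E\cosh(\lambda\|u_{k\wedge\nu}\|)$ starts at $1$ and grows by a factor of at most $e^{\gamma a(k)^2}$ at step $k$. It follows that $E\cosh(\lambda\|u_\nu\|)\le e^{\gamma\beta}$. By (2.5) and Markov's inequality,

$$P(D(p,q,\epsilon))\le 2e^{\gamma\beta-\lambda(r+L\beta)}=2e^{\lambda^2\sigma^2\beta/2-\lambda r}.$$

Take $\lambda=r/(\sigma^2\beta)$. □

## 3. Lock-in probability

We cut the time after $n_0$ into the blocks of [5], numbered here from zero. Set

$$m(0)=n_0,\qquad m(n+1)=\min\{k:t(k)\ge t(m(n))+T\},$$

$$T_n=t(m(n)),\qquad I_n=[T_n,T_{n+1}],\qquad \beta_n=b(m(n))-b(m(n+1)).$$

Abbreviate $b(n_0)$ to $b$. Since $a(k)\le\sqrt b$ for $k\ge n_0$,

$$T\le T_{n+1}-T_n\le T+\sqrt b,\qquad\sum_n\beta_n=b. \tag{3.1}$$

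Let $x^n(t)=\Phi_{t-T_n}(\bar x(T_n))$ for $t\ge T_n$, and let

$$G=\Big\{\sup_{t\in I_n}\|\bar x(t)-x^n(t)\|\le\delta\ \text{ for all } n\ge0\Big\}.$$

**Theorem 3.1.** *Under* (2.1) *and* (2.2),

$$P(X(n)\to x^*)\ \ge\ P(G)\ \ge\ 1-o(b(n_0)).$$

*More precisely, for every $n_0$ we have $X(n)\to x^*$ almost surely on $G$. Moreover, if $0<r<\delta e^{-KT}$ and $C=r^2/(2\sigma^2)$, then*

$$P(G^c)\le2\sum_{n\ge0}e^{-C/\beta_n}\le2e^{-C/b} \tag{3.2}$$

*whenever $b\le C$ and $r+2Lb\le\delta e^{-K(T+\sqrt b)}$. These two conditions hold for all large $n_0$.*

*Proof.* Suppose that $\bar x(T_n)\in\bar A$. By (2.2), the point $x^n(T_{n+1})=\Phi_T(x^n(T_{n+1}-T))$ lies in $\bar A$ at distance more than $2\delta$ from $\partial A$. The closed $\delta$-ball about it is therefore contained in $A$. So if the tracking error on $I_n$ is at most $\delta$, then $\bar x(T_{n+1})\in A$. By induction, on $G$ every block starts in $\bar A$, and on $G^c$ the first block with error exceeding $\delta$ starts in $\bar A$.

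*The second inequality.* We have just shown that $G^c\subset\bigcup_nD(m(n),m(n+1),\delta)$. By (3.1) and Proposition 2.1, the $n$th of these events has probability at most $2e^{-C/\beta_n}$. Since $e^{-C/x}/x$ increases on $(0,C]$,

$$e^{-C/\beta_n}\le(\beta_n/b)\,e^{-C/b}. \tag{3.3}$$

Summing over $n$ gives (3.2), whose right side is $o(b)$.

*The first inequality.* Fix $\epsilon\in(0,\delta]$. By stability, $x^*$ has an open neighbourhood $U$ whose forward orbits stay within $\epsilon$ of $x^*$. The open sets $\Phi_t^{-1}(U)$, $t\ge0$, cover the compact set $\bar A$. If $\tau$ is the largest index in a finite subcover, then

$$\|\Phi_t(x)-x^*\|\le\epsilon,\qquad x\in\bar A,\ t\ge\tau. \tag{3.4}$$

Choose an integer $N\ge1+\tau/T$ and consider windows of $N$ blocks. Put

$$D_n=D(m(n),m(n+N),\epsilon),\qquad\beta_n'=\beta_n+\dots+\beta_{n+N-1},\qquad r'=\tfrac12\epsilon\, e^{-KN(T+\sqrt{b(0)})}.$$

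Note that $\sum_n\beta'_n\le Nb$. For all large $n$ we thus have $2L\beta_n'\le r'$, and Proposition 2.1 gives

$$P(D_n)\le2e^{-C'/\beta_n'}\le 2\beta_n'/C',\qquad C':=r'^2/(2\sigma^2). \tag{3.5}$$

By the Borel–Cantelli lemma, almost surely only finitely many $D_n$ occur.

If $t-\tau\in I_n$, then $T_n+\tau\le t\le T_{n+N}$. On $G\setminus D_n$ we have $\bar x(T_n)\in\bar A$, so (3.4) yields

$$\|\bar x(t)-x^*\|\le\|\bar x(t)-x^n(t)\|+\|x^n(t)-x^*\|\le2\epsilon,\qquad t-\tau\in I_n. \tag{3.6}$$

Hence $\limsup_n\|X(n)-x^*\|\le2\epsilon$ almost surely on $G$. Let $\epsilon$ tend to zero along a sequence. □

**Remark.** The explicit estimates of [5] are the two bounds in (3.2) with prefactor $2d$, with $r=\delta e^{-K(T+a^*)}$ for $a^*=\sup_na(n)$, and with a constant $\bar K$ in place of $\sigma$. This value of $r$ is admissible in Theorem 3.1. The constant $\bar K$ is a bound for $\|M(k+1)\|$ throughout a block that starts in $\bar A$. We used $\sigma$ only to bound $\|M(k+1)\|$ for $k<\nu$, so any such $\bar K$ may replace it in (3.2). Both estimates of [5] therefore follow, with the same exponent and with $2$ in place of $2d$.

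The proof also gives a counterpart of the sample complexity estimate [5, Corollary 3.3], in which the waiting time is that of the o.d.e. itself.

**Corollary 3.2.** *Fix $\epsilon\in(0,\delta]$ and let $\tau$ satisfy* (3.4). *With probability $1-o(b(n_0))$, we have $\|X(k)-x^*\|\le2\epsilon$ for every $k$ with $t(k)\ge\tau$.*

*Proof.* By (3.6), the conclusion holds on $G\setminus\bigcup_nD_n$. The constants $N$, $r'$ and $C'$ do not depend on $n_0$, and $\beta'_n\le b$. For large $n_0$, then, (3.5) holds for all $n$ and $b\le C'$. Arguing as in (3.3), we get $\sum_nP(D_n)\le2Ne^{-C'/b}$. Combine this with (3.2). □

## 4. Conclusions

Both halves of the lock-in theorem follow from the one-step inequality (2.6). Three remarks put this in context.

**Remarks. (i)** The steps of the earlier proofs are accounted for as follows.

- The a priori growth bound on the iterates [5, Lemma 3.2] is not needed. We stop on the tracking error itself, and until that time the iterates are near $\bar A$.
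- The pathwise Gronwall comparison [5, Lemma 2.3], the quoted maximal concentration inequality and the union over coordinates are replaced by (2.6). All that remains of Gronwall's lemma is $1+x\le e^x$.
- The martingale convergence argument [5, Lemma 2.2] is not needed, because the tracking bounds are summable for every accuracy and every window length.
- The converse Lyapunov theorem and the descent argument of [5, Theorem 2.1] are replaced by the triangle inequality (3.6). So is the limit set theory used in [2, 7]. This is possible because the window is long enough for the flow to carry all of $\bar A$ close to $x^*$.

**(ii)** The argument of [5] starts from the fact that $X(n)\to x^*$ almost surely on $\{X(n)\in A\text{ infinitely often}\}$. For sets $A$ satisfying (2.2), this is now a consequence of the theorem; compare [13]. For large $j$, condition on the time $n_0\ge j$ of the first visit to $A$ from time $j$ on, and apply Theorem 3.1. The unconditional probability that such a visit occurs and $X(n)\not\to x^*$ is at most $2e^{-C/b(j)}$, which tends to zero as $j\to\infty$.

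**(iii)** The choice of norm affects only the constants. If (2.2) and $G$ are stated in another norm, the first paragraph of the proof of Theorem 3.1 is unchanged. One then applies Proposition 2.1 with a Euclidean accuracy small enough to imply accuracy $\delta$ in that norm.

## References

[1] Arthur, W. B. (1994) *Increasing Returns and Path Dependence in the Economy*, University of Michigan Press, Ann Arbor, MI.

[2] Benaïm, M. (1999) Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Vol. 1709 of *Lecture Notes in Mathematics*, Springer, pp. 1–68.

[3] Benaïm, M. and Hirsch, M. W. (1996) Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations* **8** 141–176.

[4] Benveniste, A., Métivier, M. and Priouret, P. (1990) *Adaptive Algorithms and Stochastic Approximations*, Springer, Berlin.

[5] Borkar, V. S. (2002) On the lock-in probability of stochastic approximation. *Combin. Probab. Comput.* **11** 11–20.

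[6] Borkar, V. S. (2008) *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, Cambridge.

[7] Faure, M. and Roth, G. (2010) Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor. *Math. Oper. Res.* **35** 624–640.

[8] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[9] Kallenberg, O. and Sztencel, R. (1991) Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields* **88** 215–247.

[10] Kamal, S. (2010) On the convergence, lock-in probability, and sample complexity of stochastic approximation. *SIAM J. Control Optim.* **48** 5178–5192.

[11] Liu, Z., Jafarpour, S. and Chen, Y. (2025) Safety verification of nonlinear stochastic systems via probabilistic tube. arXiv:2503.03328.

[12] Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

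[13] Thoppe, G. and Borkar, V. S. (2019) A concentration bound for stochastic approximation via Alekseev's formula. *Stochastic Systems* **9** 1–26.

[14] *Sequential probabilistic tubes for discrete-time systems with multiplicative sub-Gaussian noise* (2026). Preprint, arXiv:2612.39855.
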